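# Lipschitz barycenters that preserve linear structure in Hilbert and Thompson geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Riemannian mean of symmetric positive definite (SPD) matrices is 1-Lipschitz for the Wasserstein distance, but it destroys sparsity and other linear structure. The inductive Thompson mean of Mostajeran, Da Costa, Van Goffrier, and Sepulchre preserves every linear structure, but for matrices of size $n\ge3$ it has no Lipschitz constant independent of the number of data. We show that the two properties are compatible and determine the cost to within a factor of two. For $n\geq2$ we construct an affine-equivariant, jointly homogeneous mean that is a positive linear combination of the data. It is $2(n-1)$-Lipschitz from the 1-Wasserstein distance to Hilbert's projective metric, whatever the number and spread of the data. No mean that lies in the span of its data has a constant below $n-1$ for all sample sizes. For $k<n$ equally weighted matrices the optimal constant is exactly $k$, and a closed formula in extreme generalized eigenvalues attains it.

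We also prove that every $m$-dimensional Hilbert geometry has a projectively equivariant, $m$-Lipschitz barycenter map with values in the convex hull of the data. The constant $m$ cannot be lowered for the simplex. The same construction shows that every such geometry is an absolute $2m$-Lipschitz retract. Finally, if only one prescribed subspace of matrices has to be preserved, the constant in Thompson's metric can be reduced to $\sqrt n$.

## 1. Introduction

Averages of SPD matrices are used to smooth diffusion tensor images [22], to classify signals in brain-computer interfaces [3], and to estimate clutter in radar [2]. The standard choice is the barycenter $\Lambda$ of the affine-invariant Riemannian metric, or Karcher mean. Much of its statistical theory rests on one inequality. For probability weights $p_j$,

$$
d\Big(\Lambda\big(\textstyle\sum_j p_j\delta_{Y_j}\big),\Lambda\big(\sum_j p_j\delta_{Z_j}\big)\Big)\le \sum_j p_j\,d(Y_j,Z_j),
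\tag{1.1}
$$

where $d$ is the Riemannian distance [25] or Thompson's metric [12, 13]. Thus one observation out of $k$ has influence at most $1/k$. The inequality also extends the mean to all distributions with a first moment and yields a law of large numbers.

The matrices met in practice are often sparse, banded, or Toeplitz, and $\Lambda$ generally loses this structure. Minimizing the Riemannian variance over a subspace restores it, with no general guarantee of a unique minimizer [5]. Other means are tailored to one structure, such as those of Koufany on the Vinberg cone [10].

Mostajeran, Da Costa, Van Goffrier, and Sepulchre [16, 17] proposed a statistical framework based on the Hilbert and Thompson geometries of the cone. Their inductive mean is affine-equivariant, jointly homogeneous, and continuous. It lies in the span of the data, so it preserves all linear structures at once. It is natural to ask whether any mean with this last property can satisfy (1.1), even up to a constant.

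The usual constructions of barycenters do not settle this. They require nonpositive curvature in the sense of Alexandrov or Busemann [25, 18], which among Hilbert geometries holds only for ellipsoids [9]. Nussbaum and Walsh [20] proved a weaker inequality for geodesics in arbitrary cones, but we will see that a mean which follows those geodesics cannot have the required bound. Equivariant centers in convex hulls are known from projective geometry [14, Lemma 4.2] and, in a limiting form, from tropical geometry [6]. We are not aware of an estimate of type (1.1) for them. In this paper we answer the question affirmatively in every finite-dimensional cone.

### 1.1. Stability in Hilbert and Thompson geometries

Throughout, $K$ is a closed convex cone in a real vector space $V$ of finite dimension at least two. We assume that $K\cap(-K)=\{0\}$ and that the interior $K^\circ$ is nonempty. We write $x\le y$ when $y-x\in K$. For $x,y\in K^\circ$ put

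$$
\alpha(y/x)=\max\{\lambda:\lambda x\le y\},\qquad \beta(y/x)=\min\{\lambda:y\le\lambda x\}.
$$

The Hilbert and Thompson metrics are

$$
d_H(x,y)=\log\frac{\beta(y/x)}{\alpha(y/x)},\qquad d_T(x,y)=\max\{\log\beta(y/x),-\log\alpha(y/x)\},
$$

and they satisfy $d_H\le 2d_T$. The space $(K^\circ,d_T)$ is complete [26]. The function $d_H$ is a metric on the rays of $K^\circ$, which form a Hilbert geometry of dimension $\dim V-1$.

We write $\mathbb S^n_{++}$ for the real $n\times n$ SPD matrices, always with $n\ge2$, and we set $\langle A,B\rangle=\operatorname{tr}(AB)$. Here $\alpha=\alpha(Y/X)$ and $\beta=\beta(Y/X)$ are the extreme eigenvalues of $YX^{-1}$. The Thompson geodesic of [19, 16] is

$$
X*_tY=\frac{\beta^t-\alpha^t}{\beta-\alpha}\,Y+\frac{\beta\alpha^t-\alpha\beta^t}{\beta-\alpha}\,X,
\tag{1.2}
$$

with $X*_tY=\alpha^tX$ if $\alpha=\beta$.

Let $\mathcal P(K^\circ)$ be the set of finitely supported probability measures on $K^\circ$. The 1-Wasserstein distance associated with $d_H$ is

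$$
\mathcal W_H(\mu,\nu)=\min\sum_jp_j\,d_H(y_j,z_j).
$$

The minimum runs over all representations $\mu=\sum_jp_j\delta_{y_j}$ and $\nu=\sum_jp_j\delta_{z_j}$ with $p_j>0$, repeated points being allowed. We define $\mathcal W_T$ from $d_T$ in the same way.

**Definition 1.1.** A map $M:\mathcal P(K^\circ)\to K^\circ$ is *structure preserving* if $M(\mu)$ always lies in the linear span of the support of $\mu$. It is *$L$-stable* if

$$
d_H(M(\mu),M(\nu))\le L\,\mathcal W_H(\mu,\nu)\quad\text{for all }\mu,\nu.
$$

A map $M:(K^\circ)^k\to K^\circ$ is structure preserving if its value lies in the span of its arguments. It is $L$-stable if

$$
d_H\big(M(y_1,\dots,y_k),M(z_1,\dots,z_k)\big)\le \frac Lk\sum_{j=1}^kd_H(y_j,z_j).
$$

Using equal weights, an $L$-stable map on measures gives an $L$-stable map on $k$-tuples for every $k$.

### 1.2. Paper organization and contributions

In Section 2 we show that, for $n\geq 3$, the stability constant of the inductive Thompson mean of $k$ matrices is at least $k$. We then prove a lower bound for all structure-preserving maps (Theorem 2.2). In Section 3 we give a closed-form mean that attains this bound when $k<n$ (Theorem 3.1).

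Section 4 contains the main result for matrices: a structure-preserving mean on $\mathcal P(\mathbb S^n_{++})$ that is $2(n-1)$-stable (Theorem 4.3). The optimal constant therefore lies between $n-1$ and $2(n-1)$. We establish the symmetries of this mean and a law of large numbers. We also give an algorithm whose iterates stay in the span of the data.

In Section 5 we treat arbitrary cones by a different construction. It gives an $m$-stable barycenter on every Hilbert geometry of dimension $m$, and $m$ is the least constant that works for all of them (Theorem 5.2). It also gives a Lipschitz extension theorem (Theorem 5.4). In Section 6 we consider a single subspace fixed in advance. We construct a $\sqrt n$-Lipschitz retraction onto its SPD part and show that this order is optimal for retractions in the worst case (Theorem 6.1).

## 2. Obstructions to stability

The inductive Thompson mean of $k-1$ copies of $X$ and one copy of $Y$ is $X*_{1/k}Y$ [16, Section 4.4]. This property alone rules out a uniform bound.

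**Proposition 2.1.** *Let $n\ge3$. If $M:(\mathbb S^n_{++})^k\to\mathbb S^n_{++}$ is $L$-stable and $M(X,\dots,X,Y)=X*_{1/k}Y$ for all $X,Y$, then $L\ge k$.*

*Proof.* For $\lambda>2$ take $Y=\operatorname{diag}(\lambda,\lambda,1,\dots,1)$ and $Z=\operatorname{diag}(\lambda,\lambda/2,1,\dots,1)$, so that $d_H(Y,Z)=\log2$. With $t=1/k$, formula (1.2) gives

$$
I*_tY=I+\frac{\lambda^t-1}{\lambda-1}(Y-I),\qquad I*_tZ=I+\frac{\lambda^t-1}{\lambda-1}(Z-I).
$$

These matrices differ only in their second diagonal entries, whose ratio tends to $2$ as $\lambda\to\infty$. Hence $\log2\le(L/k)\log 2$. ∎

The next bound assumes nothing beyond structure preservation.

**Theorem 2.2 (Lower bound).** *Let $M$ be a structure-preserving, $L$-stable map on $k$-tuples of positive diagonal $n\times n$ matrices, and let $r=\min\{k,n-1\}$. Then*

$$
L\ge\frac{k}{\lceil k/r\rceil}\ge\frac r2 .
$$

*In particular $L\ge k$ if $k<n$, and $L\ge n-1$ if $n-1$ divides $k$. The same bounds hold if stability is defined with $d_T$ in place of $d_H$.*

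*Proof.* Divide the $k$ arguments into $r$ nonempty groups of size at most $\lceil k/r\rceil$. For $t>0$, give each argument in group $i$ the value $I+te_ie_i^T$. The mean has the form

$$
X=\sum_{i=1}^ra_i(I+te_ie_i^T),\qquad a_i\in\mathbb R .
$$

Since $r<n$, we have $\sum_ia_i=X_{nn}>0$. Choose $i$ with $a_i\ge X_{nn}/r$. Then $X_{ii}/X_{nn}\ge1+t/r$.

Now replace the arguments in group $i$ by $\sqrt{1+t}\,I$. All the new arguments are diagonal with equal $(i,i)$ and $(n,n)$ entries, so the same holds for the new mean $X'$. Therefore

$$
\log(1+t/r)\le d_H(X,X')\le\frac Lk\,\lceil k/r\rceil\log(1+t),
$$

and we let $t\to\infty$. For $d_T$, each replaced argument has moved by $\frac12\log(1+t)$, while $d_T(X,X')\ge\frac12d_H(X,X')$. The conclusion is the same. ∎

## 3. A closed-form mean based on extreme eigenvalues

For $y_1,\dots,y_k\in K^\circ$ define

$$
M_{\rm eig}(y_1,\dots,y_k)=\sum_{j=1}^kw_jy_j,\qquad w_j=\frac1k\prod_{i=1}^k\alpha(y_i/y_j)^{1/k}.
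\tag{3.1}
$$

For matrices this requires $k(k-1)$ extreme generalized eigenvalues and no further iteration. For $k=2$ it is a positive multiple of $Y_1*_{1/2}Y_2$.

**Theorem 3.1 (Small samples).** *The map $M_{\rm eig}$ is structure preserving and $k$-stable. It is permutation invariant, commutes with linear automorphisms of $K$, and satisfies $M_{\rm eig}(y,\dots,y)=y$. Multiplying each $y_j$ by $\lambda_j>0$ multiplies it by $(\lambda_1\cdots\lambda_k)^{1/k}$. On $\mathbb S^n_{++}$ with $k<n$, no structure-preserving map has a smaller stability constant.*

*Proof.* The algebraic properties follow from (3.1), and optimality is Theorem 2.2. For stability, it suffices to show that replacing $y_1$ by $z$ moves the mean by at most $\epsilon=d_H(y_1,z)$. By homogeneity we may assume $y_1\le z\le e^\epsilon y_1$.

Let $w_j'$ be the new weights. For $j\ne1$ only one factor changes, and $1\le w_j'/w_j\le e^{\epsilon/k}$. For $j=1$ we have $w_1'/w_1=e^{-a}$ with $0\le a\le\epsilon(k-1)/k$. Since $\epsilon-a\ge\epsilon/k$, every new summand, including $w_1'z$, lies between $e^{-a}$ and $e^{\epsilon-a}$ times the old one. The same then holds for the sums, so their Hilbert distance is at most $\epsilon$. ∎

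## 4. Capacity mean of SPD matrices

We now remove the dependence on the number of data. For $\mu=\sum_{j=1}^kp_j\delta_{Y_j}$ and $Y\in\mathbb S^n_{++}$ define

$$
c_\mu(Y)=\inf_{Q\in\mathbb S^n_{++}}\frac{\langle Q,Y\rangle\prod_{j}\langle Q,Y_j\rangle^{(n-1)p_j}}{\det Q}.
\tag{4.1}
$$

This is a weighted form of the capacity that Gurvits and Samorodnitsky [7] used to approximate mixed discriminants. It is positive by Lemma 4.1 below. Put

$$
\Sigma(\mu)=\sum_{j=1}^k\frac{p_j}{c_\mu(Y_j)}\,Y_j .
\tag{4.2}
$$

The *capacity mean* $M_{\rm cap}(\mu)$ is the positive multiple of $\Sigma(\mu)$ with determinant $\prod_j(\det Y_j)^{p_j}$. These objects depend only on $\mu$ and not on its representation.

Minimization problems like (4.1) also define Tyler's scatter estimator [27] and the ellipticity mean of Ollila, Soloveychik, Tyler, and Wiesel [21]. Those constructions use the minimizer of one problem. We solve one problem for each data point and use only the minimum values, whose dependence on the data is easy to control.

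### 4.1. Mathematical preliminaries

For $Q\in\mathbb S^n_{++}$ consider the linear map

$$
R_Q(A)=\langle Q,A\rangle\,Q^{-1}-A .
$$

It is a congruent copy of the reduction map of quantum information theory [8]. It preserves the order. Indeed, if $A\ge0$ then $Q^{1/2}AQ^{1/2}$ is at most its trace times $I$, which says that $R_Q(A)\ge0$.

**Lemma 4.1 (Domination).** *The infimum in (4.1) is attained. Every minimizer $Q$ satisfies*

$$
Q^{-1}=\frac{Y}{\langle Q,Y\rangle}+(n-1)\sum_jp_j\frac{Y_j}{\langle Q,Y_j\rangle}
\tag{4.3}
$$

*and*

$$
0\le\frac{R_Q(Y)}{c_\mu(Y)}\le(n-1)\,\Sigma(\mu).
\tag{4.4}
$$

*Proof.* The quotient in (4.1) is invariant under scaling of $Q$. On the slice $\operatorname{tr}Q=1$ its numerator is bounded below by a positive constant, and its denominator tends to zero at the boundary. So a minimizer exists. Setting the gradient of the logarithm to zero gives (4.3).

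Using the same $Q$ as a competitor for $c_\mu(Y_j)$, we get

$$
c_\mu(Y_j)\le\frac{\langle Q,Y_j\rangle}{\langle Q,Y\rangle}\,c_\mu(Y).
$$

Substituting this in (4.2) and applying (4.3) gives

$$
(n-1)\Sigma(\mu)\ge\frac{\langle Q,Y\rangle}{c_\mu(Y)}\,(n-1)\sum_jp_j\frac{Y_j}{\langle Q,Y_j\rangle}
=\frac{\langle Q,Y\rangle Q^{-1}-Y}{c_\mu(Y)} .
$$

This is the upper bound in (4.4). The lower bound holds because $R_Q$ preserves the order. ∎

The lemma bounds $R_Q(Y)$ rather than $Y$. This is enough, because $R_Q(Y)$ controls each perturbation of $Y$ once a suitable multiple of $Y$ has been subtracted.

**Lemma 4.2.** *Let $Q,Y\in\mathbb S^n_{++}$ and $0\le A\le\epsilon Y$, and put $a=\langle Q,A\rangle/\langle Q,Y\rangle$. Then $0\le a\le\epsilon$ and*

$$
(a-\epsilon)R_Q(Y)\le A-aY\le aR_Q(Y).
$$

*Proof.* The bounds on $a$ are immediate. By the choice of $a$ we have $A-aY=aR_Q(Y)-R_Q(A)$, and $0\le R_Q(A)\le\epsilon R_Q(Y)$. ∎

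We will also use a scaling rule that follows directly from (4.1) and (4.2). For $\lambda_j>0$,

$$
\Sigma\Big(\sum_jp_j\delta_{\lambda_jY_j}\Big)=\Big(\prod_j\lambda_j^{p_j}\Big)^{1-n}\,\Sigma\Big(\sum_jp_j\delta_{Y_j}\Big).
\tag{4.5}
$$

### 4.2. Hilbert projective stability

**Theorem 4.3 (Stability).** *For all $\mu,\nu\in\mathcal P(\mathbb S^n_{++})$,*

$$
d_H\big(M_{\rm cap}(\mu),M_{\rm cap}(\nu)\big)\le2(n-1)\,\mathcal W_H(\mu,\nu).
$$

*Proof.* Choose optimal representations $\mu=\sum_jp_j\delta_{Y_j}$ and $\nu=\sum_jp_j\delta_{Z_j}$. Put $\epsilon_j=d_H(Y_j,Z_j)$ and $\bar\epsilon=\sum_jp_j\epsilon_j$. By (4.5) we may rescale the $Z_j$ so that $\alpha(Z_j/Y_j)=1$. Then $Y_j\le Z_j\le e^{\epsilon_j}Y_j$.

We move the data along Thompson geodesics,

$$
Y_j(t)=Y_j*_tZ_j=Y_j+\frac{e^{t\epsilon_j}-1}{e^{\epsilon_j}-1}(Z_j-Y_j),\qquad 0\le t\le1,
$$

the path being constant if $\epsilon_j=0$. For $\epsilon_j>0$, differentiation gives

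$$
\epsilon_jY_j(t)-\dot Y_j(t)=\frac{\epsilon_j}{e^{\epsilon_j}-1}\,(e^{\epsilon_j}Y_j-Z_j).
$$

In either case,

$$
0\le\dot Y_j(t)\le\epsilon_jY_j(t).
\tag{4.6}
$$

Let $\mu_t=\sum_jp_j\delta_{Y_j(t)}$, $c_j(t)=c_{\mu_t}(Y_j(t))$, and $\Sigma(t)=\Sigma(\mu_t)$. We have $\log c_j(t)=\min_Q\phi_j(t,Q)$, where

$$
\phi_j(t,Q)=\log\langle Q,Y_j(t)\rangle+(n-1)\sum_ip_i\log\langle Q,Y_i(t)\rangle-\log\det Q .
$$

By (4.6), $0\le\partial_t\phi_j\le\epsilon_j+(n-1)\bar\epsilon$ for every $Q$. Hence each $\log c_j$ is Lipschitz on $[0,1]$, and so is $\Sigma$.

Fix $t\in(0,1)$ at which all the $c_j$ are differentiable, as they are for almost every $t$. Let $Q_j$ minimize $\phi_j(t,\cdot)$. The function $s\mapsto\phi_j(s,Q_j)-\log c_j(s)$ is nonnegative and vanishes at $s=t$, so its derivative there is zero. Suppressing $t$ from the notation, we obtain

$$
\frac{\dot c_j}{c_j}=a_j+(n-1)b_j,\qquad
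a_j=\frac{\langle Q_j,\dot Y_j\rangle}{\langle Q_j,Y_j\rangle},\qquad
b_j=\sum_ip_i\frac{\langle Q_j,\dot Y_i\rangle}{\langle Q_j,Y_i\rangle}.
$$

Here $0\le a_j\le\epsilon_j$ and $0\le b_j\le\bar\epsilon$. Differentiating (4.2) gives

$$
\dot\Sigma=\sum_jp_j\,\frac{\dot Y_j-a_jY_j}{c_j}\;-\;(n-1)\sum_jb_j\,\frac{p_jY_j}{c_j}.
\tag{4.7}
$$

By Lemma 4.2 followed by (4.4),

$$
(n-1)(a_j-\epsilon_j)\,\Sigma\le\frac{\dot Y_j-a_jY_j}{c_j}\le(n-1)\,a_j\,\Sigma .
$$

The last sum in (4.7) lies between $0$ and $\bar\epsilon\,\Sigma$. With $\bar a=\sum_jp_ja_j$, it follows that

$$
(n-1)(\bar a-2\bar\epsilon)\,\Sigma\le\dot\Sigma\le(n-1)\,\bar a\,\Sigma .
$$

Thus, for all nonzero $u,v\in\mathbb R^n$ and almost every $t$,

$$
\frac{d}{dt}\log\frac{u^T\Sigma(t)u}{v^T\Sigma(t)v}\le2(n-1)\bar\epsilon .
$$

Integrating over $[0,1]$ and maximizing over $u$ and $v$ gives $d_H(\Sigma(0),\Sigma(1))\le2(n-1)\bar\epsilon$. ∎

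Theorems 2.2, 3.1, and 4.3 together give the following.

**Corollary 4.4 (Cost of structure preservation).** *The optimal stability constant of a structure-preserving map on $\mathcal P(\mathbb S^n_{++})$ lies between $n-1$ and $2(n-1)$. For maps on $k$-tuples it equals $k$ when $k<n$, and it lies between $(n-1)/2$ and $\min\{k,2(n-1)\}$ when $k\ge n$.*

### 4.3. Properties of the mean

**Theorem 4.5 (Properties).** *Let $\mu=\sum_jp_j\delta_{Y_j}$ and $\nu$ belong to $\mathcal P(\mathbb S^n_{++})$.*

1. *$M_{\rm cap}(\mu)$ is a positive linear combination of the $Y_j$ and does not depend on their order. Moreover $M_{\rm cap}(\delta_Y)=Y$.*
2. *Determinant identity: $\det M_{\rm cap}(\mu)=\prod_j(\det Y_j)^{p_j}$.*
3. *Affine-equivariance: $M_{\rm cap}(\sum_jp_j\delta_{AY_jA^T})=A\,M_{\rm cap}(\mu)A^T$ for invertible $A$.*
4. *Joint homogeneity: $M_{\rm cap}(\sum_jp_j\delta_{\lambda_jY_j})=\big(\prod_j\lambda_j^{p_j}\big)M_{\rm cap}(\mu)$ for $\lambda_j>0$.*
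5. *Thompson stability: $d_T(M_{\rm cap}(\mu),M_{\rm cap}(\nu))\le(4n-3)\,\mathcal W_T(\mu,\nu)$.*

*Proof.* Items 1 and 2 hold by definition. For item 3, the substitution $Q\mapsto A^TQA$ shows that congruence multiplies every capacity by $(\det A)^2$. The two sides therefore lie on the same ray, and they have the same determinant. Item 4 follows in the same way from (4.5).

For item 5, let $X=M_{\rm cap}(\mu)$ and $X'=M_{\rm cap}(\nu)$. The logarithms of the eigenvalues of $X'X^{-1}$ lie in an interval of length $d_H(X,X')\le4(n-1)\mathcal W_T(\mu,\nu)$. By item 2, their average has absolute value at most $\mathcal W_T(\mu,\nu)$. Adding the two bounds gives the claim. ∎

**Corollary 4.6 (Law of large numbers).** *The map $M_{\rm cap}$ has a unique $\mathcal W_T$-continuous extension to the Borel probability measures $\mu$ with $\int d_T(I,Y)\,d\mu(Y)<\infty$. The extension is $(4n-3)$-Lipschitz, and $M_{\rm cap}(\mu)$ lies in the closed convex cone generated by the support of $\mu$. If $Y_1,Y_2,\dots$ are independent with law $\mu$, then almost surely*

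$$
M_{\rm cap}\Big(\frac1k\sum_{j=1}^k\delta_{Y_j}\Big)\to M_{\rm cap}(\mu).
$$

*Proof.* Such a measure is a $\mathcal W_T$-limit of finitely supported measures on its own support [28, Theorem 6.18]. The first two assertions follow from Theorem 4.5 and the completeness of $d_T$. Almost surely, the empirical measures converge weakly to $\mu$ and their first moments converge. They therefore converge in $\mathcal W_T$ [28, Theorem 6.9]. ∎

### 4.4. Computation

Each capacity can be approximated by Tyler's iteration [27].

**Algorithm 4.1.** Given $\mu=\sum_{j=1}^kp_j\delta_{Y_j}$ and an integer $N\ge1$:

1. For $j=1,\dots,k$:
   - Set $q_i=\frac{n-1}{n}p_i$ for $i\ne j$, set $q_j=\frac{n-1}{n}p_j+\frac1n$, and set $X_0=Y_j$.
   - For $l=0,\dots,N-1$, set $X_{l+1}=n\sum_iq_iY_i/\langle X_l^{-1},Y_i\rangle$.
   - Set $\hat c_j=\det X_N\,\prod_i\langle X_N^{-1},Y_i\rangle^{nq_i}$.
2. Return the positive multiple $\hat M$ of $\sum_jp_jY_j/\hat c_j$ with determinant $\prod_j(\det Y_j)^{p_j}$.

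Unlike (3.1), this uses traces and determinants. Every matrix to be factorized is a positive combination of the data, so it has their common structure. The analysis below follows the use of Pinsker's inequality for Sinkhorn's algorithm [1].

**Proposition 4.7 (Convergence).** *If $D=\max_{i,j}d_H(Y_i,Y_j)$, then $d_T(\hat M,M_{\rm cap}(\mu))\le nD^2/(2N)$.*

*Proof.* The case $D=0$ is trivial. Fix $j$ and let

$$
f(X)=\sum_iq_i\log\langle X^{-1},Y_i\rangle+\frac1n\log\det X,\qquad \delta_l=f(X_l)-\min f .
$$

Then $\hat c_j/c_\mu(Y_j)=e^{n\delta_N}$. To study step $l$, apply a congruence so that $X_l=I$. Put $\rho=\sum_iq_iY_i/\operatorname{tr}Y_i$, so that $\operatorname{tr}\rho=1$ and $X_{l+1}=n\rho$. Let $\theta$ be the trace norm of $\rho-I/n$.

By concavity of the logarithm, and then Pinsker's inequality for the eigenvalues of $\rho$,

$$
\delta_{l+1}-\delta_l\le\log\langle(n\rho)^{-1},\rho\rangle+\frac1n\log\det(n\rho)=\frac1n\log\det(n\rho)\le-\frac{\theta^2}2 .
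$$

Hilbert balls are convex cones, since $\beta(\cdot/X)$ is subadditive and $\alpha(\cdot/X)$ is superadditive. Hence the cone generated by the data has Hilbert diameter $D$. It contains $X_l$ and, by (4.3), the minimizers of $f$. After scaling, a minimizer can therefore be written as $e^H$ with $\|H\|_{\rm op}\le D/2$.

In an eigenbasis of $H$, the function $s\mapsto f(e^{sH})$ is a linear function plus a positive combination of logarithms of sums of exponentials. It is thus convex, and its derivative at $0$ is $\langle I/n-\rho,H\rangle$. This gives $\delta_l\le D\theta/2$.

Consequently $\delta_{l+1}\le\delta_l-2\delta_l^2/D^2$. As long as $\delta_{l+1}>0$, this implies $1/\delta_{l+1}\ge1/\delta_l+2/D^2$. So $0\le\delta_N\le D^2/(2N)$ for each $j$, and $d_H(\hat M,M_{\rm cap}(\mu))\le nD^2/(2N)$. Finally, $d_T\le d_H$ for matrices with equal determinants. ∎

## 5. Barycenters in general cones

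Let $K\subset V$ be any cone as in Section 1.1, with $\dim V=m+1$. Fix an inner product on $V$ and let

$$
K^*=\{\xi:\langle\xi,y\rangle\ge0\text{ for all }y\in K\}.
$$

The Steiner point of a convex body is an average of the gradient of its support function. Its Lipschitz continuity is proved by integrating by parts; see [23]. We apply that idea to the integral defining Vinberg's characteristic function [29]. The boundary term then takes its values in $K$, so it can be estimated in the order of the cone.

### 5.1. A boundary integral

Call a Borel function $g:K^*\to[0,\infty)$ *admissible* if it is positively homogeneous of degree one and $\langle\cdot,x\rangle\le g\le\langle\cdot,y\rangle$ for some $x,y\in K^\circ$. Let $\sigma$ be $m$-dimensional surface measure on $\partial K^*$. Let $\mathbf n$ be the inward unit normal, which exists $\sigma$-almost everywhere. Define

$$
\Phi(g)=\int_{K^*}e^{-g}\,d\xi,\qquad
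\Psi(g)=\int_{\partial K^*}e^{-g}\,\mathbf n\,d\sigma,\qquad
s(g)=\frac{\Psi(g)}{\Phi(g)} .
$$

The integrals converge because $g(\xi)\ge c|\xi|$ for some $c>0$.

**Lemma 5.1.** *Let $g$ and $h$ be admissible.*

1. *If $g$ is Lipschitz, then $s(g)=\Phi(g)^{-1}\int_{K^*}e^{-g}\,\nabla g\,d\xi$. In particular $s(\langle\cdot,y\rangle)=y$ for $y\in K^\circ$.*
2. *We have $s(g)\in K^\circ$, and $s(\lambda g)=\lambda s(g)$ for $\lambda>0$.*
3. *If $ag\le h\le bg$ with $0<a\le b$, then $d_H(s(g),s(h))\le m\log(b/a)$.*
4. *If $e^{-\epsilon}g\le h\le e^\epsilon g$, then $d_T(s(g),s(h))\le(2m+1)\epsilon$.*

*Proof.* Apply the divergence theorem to $e^{-g}$ on the convex body $K^*\cap\{|\xi|\le R\}$. The spherical part of the boundary contributes $O(R^me^{-cR})$. Letting $R\to\infty$ proves item 1.

If $\xi\in\partial K^*$ and $\eta\in K^*$, then $\xi+\eta\in K^*$, so $\langle\mathbf n(\xi),\eta\rangle\ge0$ wherever the normal exists. Thus $\mathbf n(\xi)\in K^{**}=K$. It follows that

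$$
g\le h\quad\Longrightarrow\quad\Psi(h)\le\Psi(g)\ \text{ and }\ \Phi(h)\le\Phi(g).
$$

A dilation of $K^*$ gives $\Psi(\lambda g)=\lambda^{-m}\Psi(g)$ and $\Phi(\lambda g)=\lambda^{-m-1}\Phi(g)$. If $g\le\langle\cdot,y\rangle$ with $y\in K^\circ$, then $\Psi(g)$ dominates a positive multiple of $y$ by item 1. This proves item 2.

When $ag\le h\le bg$, the same rules give

$$
b^{-m}\Psi(g)\le\Psi(h)\le a^{-m}\Psi(g),\qquad b^{-m-1}\Phi(g)\le\Phi(h)\le a^{-m-1}\Phi(g).
$$

The first pair of inequalities proves item 3. Both pairs together prove item 4. ∎

### 5.2. The barycenter map

For $\mu=\sum_jp_j\delta_{y_j}\in\mathcal P(K^\circ)$ put

$$
G_\mu(\xi)=\prod_j\langle\xi,y_j\rangle^{p_j},\qquad M_K(\mu)=s(G_\mu).
$$

The function $G_\mu$ is admissible, since each $y_j$ lies between two positive multiples of $y_1$.

**Theorem 5.2 (Barycenters in Hilbert geometries).** *Let $\dim V=m+1$. The point $M_K(\mu)$ is a positive linear combination of the $y_j$, and $M_K(\delta_y)=y$. The map $M_K$ is jointly homogeneous, does not depend on the inner product, and commutes with linear isomorphisms of cones. For all $\mu,\nu\in\mathcal P(K^\circ)$,*

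$$
d_H(M_K(\mu),M_K(\nu))\le m\,\mathcal W_H(\mu,\nu),\qquad
d_T(M_K(\mu),M_K(\nu))\le(2m+1)\,\mathcal W_T(\mu,\nu).
$$

*For $K=\mathbb R^{m+1}_+$, no structure-preserving map on $\mathcal P(K^\circ)$ is $L$-stable with $L<m$.*

*Proof.* The gradient $\nabla G_\mu(\xi)=G_\mu(\xi)\sum_jp_jy_j/\langle\xi,y_j\rangle$ is continuous and homogeneous of degree zero on $K^*\setminus\{0\}$. It is therefore bounded, and Lemma 5.1(1) gives

$$
M_K(\mu)=\sum_jp_jw_jy_j,\qquad
w_j=\frac1{\Phi(G_\mu)}\int_{K^*}\frac{G_\mu(\xi)}{\langle\xi,y_j\rangle}\,e^{-G_\mu(\xi)}\,d\xi>0 .
$$

Each $w_j$ is a ratio of Lebesgue integrals over the dual cone. It is unchanged by a change of inner product or by a linear isomorphism. The value at $\delta_y$ and joint homogeneity follow from Lemma 5.1(1) and (2).

Let $\nu=\sum_jp_j\delta_{z_j}$. On $K^*$ we have

$$
\Big(\prod_j\alpha(z_j/y_j)^{p_j}\Big)G_\mu\le G_\nu\le\Big(\prod_j\beta(z_j/y_j)^{p_j}\Big)G_\mu .
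$$

Apply Lemma 5.1(3) and (4), and minimize over the representations of $\mu$ and $\nu$. This gives both estimates. The last assertion is Theorem 2.2 with $n=m+1$ and $k=m$. ∎

**Remark 5.3.** Suppose the data lie in a known $d$-dimensional space $S$ of symmetric matrices, with $d\geq2$. The positive semidefinite elements of $S$ form a cone whose Hilbert and Thompson metrics are the ambient ones. Theorem 5.2 gives a $(d-1)$-stable mean on it that preserves every subspace of $S$. For real symmetric Toeplitz matrices the constant is $n-1$. On the full cone, where $d=n(n+1)/2$, Theorem 4.3 is stronger for $n\ge3$.

### 5.3. Lipschitz extension

The map $s$ also interpolates data given on an arbitrary subset of a metric space. Lipschitz extension theorems are known for targets such as homogeneous Hadamard manifolds [11]. We know of no earlier result covering all finite-dimensional Hilbert geometries.

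**Theorem 5.4 (Structure-preserving extension).** *Let $\dim V=m+1$. Let $(\mathcal X,d)$ be a metric space, let $\mathcal A\subset\mathcal X$ be nonempty, and let $F:\mathcal A\to K^\circ$.*

1. *If $F$ is $L$-Lipschitz for $d_T$, it extends to a map $\mathcal X\to K^\circ$ that is $(2m+1)L$-Lipschitz for $d_T$.*
2. *If $F$ is $L$-Lipschitz for $d_H$, it extends, as a map into rays, to one that is $2mL$-Lipschitz for $d_H$.*

*In both cases the extension takes its values in the closed convex cone generated by $F(\mathcal A)$. In particular, every $m$-dimensional Hilbert geometry is a $2m$-Lipschitz retract of every metric space that contains it.*

*Proof.* For item 1 we use McShane's formula [15] in multiplicative form. For $x\in\mathcal X$ and $\xi\in K^*$ set

$$
g_x(\xi)=\inf_{a\in\mathcal A}e^{Ld(x,a)}\langle\xi,F(a)\rangle .
$$

Since $F(a)\le e^{Ld(a,a')}F(a')$, we have $g_a=\langle\cdot,F(a)\rangle$ for $a\in\mathcal A$. The triangle inequality gives

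$$
e^{-Ld(x,x')}g_x\le g_{x'}\le e^{Ld(x,x')}g_x .
\tag{5.1}
$$

Each $g_x$ is upper semicontinuous and homogeneous, so it is admissible by (5.1). By Lemma 5.1, the map $x\mapsto s(g_x)$ extends $F$ and is $(2m+1)L$-Lipschitz.

To locate its values, let $(y_i)$ be a dense sequence in $\{e^{Ld(x,a)}F(a):a\in\mathcal A\}$, and put $h_l=\min_{i\le l}\langle\cdot,y_i\rangle$. The function $h_l$ is admissible and Lipschitz, and its gradient is almost everywhere one of the $y_i$. So $s(h_l)$ lies in the convex hull of the $y_i$. As $h_l$ decreases to $g_x$, dominated convergence gives $s(h_l)\to s(g_x)$.

For item 2, fix $\xi_0\in K^*\setminus\{0\}$ and rescale $F$ so that $\langle\xi_0,F\rangle=1$. Any two values then satisfy $\alpha\le1\le\beta$, and hence $d_T\le d_H$ between them. The preceding construction applies, and (5.1) with Lemma 5.1(3) gives the constant $2mL$. Taking $F$ to be the identity on rays gives the last assertion. ∎

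## 6. Projection onto a single structure

The lower bound of Theorem 2.2 uses several subspaces. We now show that one subspace alone costs less. Let $S$ be a linear space of symmetric matrices for which $S_{++}=S\cap\mathbb S^n_{++}$ is nonempty. For $A\in\mathbb S^n_{++}$ define

$$
\Pi_S(A)=\operatorname*{arg\,min}_{X\in S_{++}}\Big\{\tfrac12\operatorname{tr}(A^{-1}XA^{-1}X)-\log\det X\Big\}.
$$

The objective has a positive definite Hessian, and it tends to $+\infty$ at the boundary and at infinity. Thus $\Pi_S$ is well defined, and it is smooth by the implicit function theorem. We write $d_2(X,Y)=\|\log(X^{-1/2}YX^{-1/2})\|_F$ for the Riemannian distance, so that $d_T\le d_2$.

**Theorem 6.1 (Projection).** *The map $\Pi_S$ fixes $S_{++}$ pointwise and satisfies*

$$
d_2(\Pi_S(A),\Pi_S(B))\le\sqrt n\;d_T(A,B).
$$

*Conversely, if $n$ is a power of $4$, there is a subspace $S$ such that every retraction of $\mathbb S^n_{++}$ onto $S_{++}$ has Lipschitz constant at least $(\sqrt n-1)/2$ for $d_T$.*

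*Proof.* The point $X=\Pi_S(A)$ is characterized by

$$
\langle A^{-1}XA^{-1}-X^{-1},U\rangle=0\qquad\text{for all }U\in S .
\tag{6.1}
$$

If $A\in S$, then $X=A$ solves this equation.

Let $A$ move along a smooth curve. At a given time we may assume $A=I$, after a congruence applied to both the curve and $S$. Taking $U=X$ in (6.1) gives $\|X\|_F^2=n$. Differentiating (6.1) and then taking $U=\dot X$ gives

$$
\|\dot X\|_F^2+\|X^{-1/2}\dot XX^{-1/2}\|_F^2=2\operatorname{tr}(\dot X\dot AX)
\le2\sqrt n\,\|\dot X\|_F\|\dot A\|_{\rm op}\le\|\dot X\|_F^2+n\|\dot A\|_{\rm op}^2 .
$$

So the Riemannian speed of $X$ is at most $\sqrt n\,\|A^{-1/2}\dot AA^{-1/2}\|_{\rm op}$. Along the Riemannian geodesic from $A$ to $B$, parametrized by $[0,1]$, this norm is constant and equal to $d_T(A,B)$. Integration proves the estimate.

For the converse we use a Hadamard matrix, as in Sobczyk's example for linear projections [24]. Let $n=4^l$ and $H=(J-2I)^{\otimes l}$, where $J$ is the $4\times4$ matrix of ones. Then $H$ is symmetric with entries $\pm1$, and $H^2=nI$. The space $E=\ker(H-\sqrt nI)$ contains the all-ones vector $\mathbf 1$, and

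$$
\dim E=\tfrac12\big(n+\operatorname{tr}H/\sqrt n\big)\ge\tfrac12(n-\sqrt n).
$$

Identify vectors with diagonal matrices and take $S=E$.

Let $r$ be an $L$-Lipschitz retraction onto $S_{++}$. For positive vectors, $d_T(x,y)=\|\log x-\log y\|_\infty$. As $\epsilon\to0$, the maps $u\mapsto(r(\mathbf 1+\epsilon u)-\mathbf 1)/\epsilon$ are therefore $(L+o(1))$-Lipschitz on each bounded subset of $\ell^n_\infty$. A subsequence converges to an $L$-Lipschitz retraction of $\ell^n_\infty$ onto $E$.

By Lindenstrauss's theorem [4, Corollary 7.3], a finite-dimensional subspace that is an $L$-Lipschitz retract is the range of a linear projection $P$ of norm at most $L$. Since $HP=\sqrt nP$,

$$
\sqrt n\,\dim E=\operatorname{tr}(HP)\le\sum_{i,j}|P_{ij}|\le nL .
$$

Hence $L\ge(\sqrt n-1)/2$. ∎

Combining the theorem with (1.1) gives a mean adapted to $S$.

**Corollary 6.2.** *The mean $\Pi_S\circ\Lambda$ takes its values in $S_{++}$ and is $\sqrt n$-Lipschitz from $\mathcal W_T$ to $d_T$. It equals the Karcher mean whenever the latter lies in $S$.*

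## 7. Conclusions

A mean of SPD matrices can preserve every linear structure and still satisfy a Wasserstein inequality that is uniform in the number and spread of the data. In Hilbert's metric the optimal constant is exactly $k$ for $k<n$ equally weighted matrices, and it lies between $n-1$ and $2(n-1)$ for arbitrary weighted data. Over all Hilbert geometries of dimension $m$ it is exactly $m$. These constructions also give a law of large numbers and a structure-preserving interpolation theorem.

We have not determined the exact constant for $\mathcal P(\mathbb S^n_{++})$ when $n\geq3$, and we do not claim that the constants in Theorem 5.4 and Corollary 6.2 are optimal. It would also be useful to know whether a mean with stability constant $O(n)$ can be computed efficiently from extreme generalized eigenvalues alone when $k$ is much larger than $n$.

## References

[1] J. Altschuler, J. Weed, and P. Rigollet, *Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration*, Adv. Neural Inf. Process. Syst. 30 (2017).

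[2] M. Arnaudon, F. Barbaresco, and L. Yang, *Riemannian medians and means with applications to radar signal processing*, IEEE J. Sel. Top. Signal Process. 7 (2013).

[3] A. Barachant, S. Bonnet, M. Congedo, and C. Jutten, *Multiclass brain-computer interface classification by Riemannian geometry*, IEEE Trans. Biomed. Eng. 59 (2012).

[4] Y. Benyamini and J. Lindenstrauss, *Geometric Nonlinear Functional Analysis*, Vol. 1, AMS, 2000.

[5] D. A. Bini, B. Iannazzo, B. Jeuris, and R. Vandebril, *Geometric means of structured matrices*, BIT 54 (2014).

[6] A. Comăneci and M. Joswig, *Tropical medians by transportation*, arXiv:2205.00036.

[7] L. Gurvits and A. Samorodnitsky, *A deterministic algorithm for approximating the mixed discriminant and mixed volume, and a combinatorial corollary*, Discrete Comput. Geom. 27 (2002).

[8] M. Horodecki and P. Horodecki, *Reduction criterion of separability and limits for a class of distillation protocols*, Phys. Rev. A 59 (1999).

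[9] P. Kelly and E. Straus, *Curvature in Hilbert geometries*, Pacific J. Math. 8 (1958).

[10] K. Koufany, *Sparsity-preserving means on a homogeneous convex cone*, arXiv:2609.07555.

[11] U. Lang, B. Pavlović, and V. Schroeder, *Extensions of Lipschitz maps into Hadamard spaces*, Geom. Funct. Anal. 10 (2000).

[12] J. Lawson and Y. Lim, *Karcher means and Karcher equations of positive definite operators*, Trans. Amer. Math. Soc. Ser. B 1 (2014).

[13] Y. Lim and M. Pálfia, *Strong law of large numbers for the $L^1$-Karcher mean*, J. Funct. Anal. 279 (2020).

[14] L. Marquis, *Around groups in Hilbert geometry*, arXiv:1303.7099.

[15] E. J. McShane, *Extension of range of functions*, Bull. Amer. Math. Soc. 40 (1934).

[16] C. Mostajeran, N. Da Costa, G. Van Goffrier, and R. Sepulchre, *Differential geometry with extreme eigenvalues in the positive semidefinite cone*, SIAM J. Matrix Anal. Appl. 45 (2024).

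[17] C. Mostajeran, N. Da Costa, G. Van Goffrier, and R. Sepulchre, *Geometric statistics with subspace structure preservation for SPD matrices*, arXiv:2407.03382.

[18] A. Navas, *An $L^1$ ergodic theorem with values in a non-positively curved space via a canonical barycenter map*, Ergodic Theory Dynam. Systems 33 (2013).

[19] R. D. Nussbaum, *Finsler structures for the part metric and Hilbert's projective metric and applications to ordinary differential equations*, Differential Integral Equations 7 (1994).

[20] R. D. Nussbaum and C. Walsh, *A metric inequality for the Thompson and Hilbert geometries*, J. Inequal. Pure Appl. Math. 5 (2004), Article 54.

[21] E. Ollila, I. Soloveychik, D. E. Tyler, and A. Wiesel, *Simultaneous penalized M-estimation of covariance matrices using geodesically convex optimization*, arXiv:1608.08126.

[22] X. Pennec, P. Fillard, and N. Ayache, *A Riemannian framework for tensor computing*, Int. J. Comput. Vis. 66 (2006).

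[23] K. Przesławski and D. Yost, *Continuity properties of selectors and Michael's theorem*, Michigan Math. J. 36 (1989).

[24] A. Sobczyk, *Projections in Minkowski and Banach spaces*, Duke Math. J. 8 (1941).

[25] K.-T. Sturm, *Probability measures on metric spaces of nonpositive curvature*, Contemp. Math. 338 (2003).

[26] A. C. Thompson, *On certain contraction mappings in a partially ordered vector space*, Proc. Amer. Math. Soc. 14 (1963).

[27] D. E. Tyler, *A distribution-free M-estimator of multivariate scatter*, Ann. Statist. 15 (1987).

[28] C. Villani, *Optimal Transport: Old and New*, Springer, 2009.

[29] E. B. Vinberg, *The theory of convex homogeneous cones*, Trans. Moscow Math. Soc. 12 (1963).
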